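# The Exact Gain of Nonlinearity over a Linear Latent Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ziyin (2022) found the global minimum of a linear latent variable model. On Gaussian data, the aggregate posterior of their solution equals the prior. This work determines how much arbitrary encoders and decoders can gain while keeping that property and the same encoder variance. If every latent has signal-to-noise ratio at most one, they gain nothing, for any dimensions and any data spectrum. This holds even when the linear model falls short of the rate–distortion bound, and the threshold is sharp. Above it, we find the exact worst-case gain in terms of ground state energies of spherical spin glasses. The main step shows that Fernique's functional is concave in the covariance of the underlying Gaussian process.

## 1 Introduction

Much of the theory of variational autoencoders (VAEs) comes from linear models (Lucas et al., 2019; Wang and Ziyin, 2022; Dang et al., 2024). Wang and Ziyin show that a linear model loses modes of the data in two ways. The prior removes weak modes, which they liken to soft thresholding. A small latent dimension removes further modes, which they liken to hard thresholding. Their experiments suggest that nonlinear networks behave similarly.

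On Gaussian data without hard thresholding, there is a classical explanation: the linear solution meets the rate–distortion bound. With hard thresholding, two difficulties arise: (1) the linear solution no longer meets that bound, and (2) optimization over nonlinear encoders is nonconvex, so a Hessian calculation cannot certify optimality.

Consider the loss

$$
L=\mathbb E\big[-\mathbb E_{q(z|x)}\log p(y|z)\big]+\beta\,\mathbb E\,D_{KL}\big(q(z|x)\,\|\,p(z)\big).\tag{1}
$$

Call an encoder *matched* if its aggregate posterior $\mathbb E_xq(z|x)$ equals the prior $p(z)$. The decoder then sees the same latent distribution during training and generation. Adversarial and Wasserstein autoencoders aim to enforce this constraint (Makhzani et al., 2015; Tolstikhin et al., 2018), and the linear solution satisfies it automatically on Gaussian data. We ask how far that solution can be improved among matched models. Our contributions are:

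- a lower bound on the loss of every matched nonlinear model, with the best possible constant at every noise level;
- a proof that linear models are optimal for all Gaussian data if and only if no latent has signal-to-noise ratio (SNR) above one;
- a concavity theorem for Gaussian couplings, which turns a local calculation into a global bound.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the results, Section 5 evaluates them, and Section 6 discusses their limits. Complete proofs are in Appendix A.

## 2 Related Works

*Linear and Nonlinear VAEs.* Dang et al. (2024) extend the linear solution to conditional and hierarchical models. Dai et al. (2020) show that small nonlinearities can create collapsed local minima. Li (2026) gives a local stability criterion for the collapsed coordinates of a nonlinear VAE. Shekhovtsov et al. (2022) show that a Gaussian VAE with constant decoder variance and an exactly tight ELBO must be linear. These results do not compare the linear solution globally with nonlinear models under a binding bottleneck.

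*Analog Coding.* The standard global bound comes from rate–distortion theory (Cover and Thomas, 2006; Alemi et al., 2018). Gastpar et al. (2003) characterize when uncoded transmission attains it. Akyol et al. (2014) prove asymptotic linearity of optimal scalar maps as the SNR tends to zero. For unequal dimensions, they note that linear maps are stationary but can be far from optimal. We prove exact optimality, under matching, on a whole SNR interval where the rate–distortion bound is not attained. The use of spin glasses as codes goes back to Sourlas (1989).

*Gaussian Inequalities.* The functional $\mathcal W$ below is due to Fernique (1976). Liu (2025) and van Handel (2025) study it through tensor powers, a device we also use. The variance inequality in Appendix A.1 is an instance of the matrix-valued Prékopa and Brascamp–Lieb theory of Raufi (2013) and Cordero-Erausquin (2019), which builds on Berndtsson (2009). We prove the instance we need by the same $L^2$ method. To our knowledge, the concavity of $\mathcal W$ and the sharp bounds derived from it are new.

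## 3 Problem Setting

Let $x\sim\mathcal N(0,A)$ and $y=Mx$, as in the synthetic experiments of Wang and Ziyin. The case $M=I$ is the VAE. After whitening and a singular value decomposition, we may assume

$$
x\sim\mathcal N(0,I_n),\qquad y_l=\zeta_lx_l,\qquad \zeta_1\ge\dots\ge\zeta_n\ge0 .
$$

We call the data *white* if every $\zeta_l=1$.

The latent dimension is $k\le n$, and the prior is $\mathcal N(0,I_k)$. The encoder is $z=\mu(x)+\Sigma^{1/2}\epsilon$, where $\epsilon$ is an independent standard Gaussian. As in the main text of Wang and Ziyin, $\Sigma=\mathrm{diag}(\sigma_i^2)\succ0$ does not depend on $x$. The decoder is $\mathcal N(g(z),\eta_{\rm dec}^2I)$. Both $\mu$ and $g$ are arbitrary measurable maps.

By characteristic functions, the encoder is matched exactly when $\Sigma\preceq I$ and $\mu(x)\sim\mathcal N(0,I-\Sigma)$. Put $r_i=1-\sigma_i^2$, ordered so that $r_1\ge\dots\ge r_k$. Then

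$$
z_i=\sqrt{r_i}\,u_i+\sqrt{1-r_i}\,\epsilon_i,\qquad u\sim\mathcal N(0,I_k).\tag{2}
$$

If $r_i=0$, we take $u_i$ to be an independent Gaussian. The SNR of latent $i$ is $r_i/(1-r_i)$. Although $x$ and $u$ are each Gaussian, they need not be jointly Gaussian.

All matched encoders with the same $\Sigma$ pay the same KL term. Dropping the normalizing constant of the decoder,

$$
\min_gL=\frac{\sum_l\zeta_l^2-\mathcal V}{2\eta_{\rm dec}^2}-\frac\beta2\sum_{i=1}^k\log(1-r_i),\qquad \mathcal V:=\mathbb E\big|\mathbb E[y|z]\big|^2 .\tag{3}
$$

A lower bound on the loss is therefore an upper bound on the *explained variance* $\mathcal V$. The linear encoder $u_i=x_i$ gives

$$
\mathcal V_{\rm lin}=\sum_{i=1}^k\zeta_i^2r_i .
$$

Theorem 2 of Wang and Ziyin says that the minimum over linear models is attained by this encoder with

$$
r_i=\max\big(0,\;1-\beta\eta_{\rm dec}^2/\zeta_i^2\big).\tag{4}
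$$

Hard thresholding occurs when $\zeta_{k+1}^2>\beta\eta_{\rm dec}^2$.

**Notation.** Let $\gamma_k=\mathcal N(0,I_k)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2(\gamma_k)$ norm. For a square-integrable $G:\mathbb R^k\to\mathbb R^n$, define

$$
\mathcal W(G)=\sup\,\mathbb E\langle X,G(U)\rangle,
$$

where the supremum is over all couplings of $X\sim\gamma_n$ and $U\sim\gamma_k$. This is a seminorm bounded by $\sqrt n\,\|G\|$. It depends only on the kernel $\langle G(u),G(v)\rangle$, because two maps with the same kernel differ by a linear isometry between the spans of their ranges.

A *mixture* is a nonzero polynomial $\xi(q)=\sum_{j\ge1}\xi_jq^j$ with all $\xi_j\ge0$. A nonzero polynomial map $G$ with mean zero has the mixture $\xi_G(q)=\sum_j\|G_j\|^2q^j$, where $G_j$ is its Hermite component of degree $j$. Note that $\|\nabla G\|^2=\xi_G'(1)$.

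Let $H_N$ be the centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\xi(\langle s,s'\rangle)$. Its ground state energy is

$$
\mathcal E(\xi)=\lim_{N\to\infty}\frac{\mathbb E\max H_N}{\sqrt N}=\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big\},
$$

where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1]$ (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Our proofs use only the existence of the limit and the values $\mathcal E(q)=1$ and $\mathcal E(q^2)=\sqrt2$. These two values come from the norm of a Gaussian vector and the top eigenvalue of a Gaussian symmetric matrix.

## 4 Main Results

We first prove three facts about $\mathcal W$ and then apply them to the loss.

### 4.1 General Result

The first proposition says that $\mathcal W$ is a concave function of the kernel. Here $\oplus$ denotes concatenation of outputs.

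**Proposition 1.** *For square-integrable maps $F,G$ on $\mathbb R^k$ and $\theta\in[0,1]$,*

$$
\mathcal W\big(\sqrt{1-\theta}\,F\oplus\sqrt\theta\,G\big)\ \ge\ (1-\theta)\,\mathcal W(F)+\theta\,\mathcal W(G).
$$

*Proof sketch.* Discretize, pass to the dual transport problem, and replace its maximum by a log-sum-exp. Concavity becomes a variance inequality whose weight is the Hessian of log-sum-exp. Integration by parts proves this inequality. $\square$

A concave function lies below its tangents. The tangent at the identity map gives the following bound.

**Proposition 2.** *Every $G$ in the Gaussian Sobolev space $W^{1,2}(\gamma_k;\mathbb R^n)$ satisfies*

$$
\mathcal W(G)\le\sqrt k\,\|\nabla G\|.
$$

Equality holds for $G(u)=u$, and the output dimension $n$ does not appear. Averaging the kernel over rotations gives a finer bound, which is asymptotically sharp for every Hermite spectrum.

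**Proposition 3.** *(a) Every nonzero polynomial map $G$ on $\mathbb R^k$ with mean zero satisfies $\mathcal W(G)\le\sqrt k\,\mathcal E(\xi_G)$.*

*(b) For every mixture $\xi$, there are polynomial maps $G^{[k]}$ on $\mathbb R^k$ with mean zero such that $\xi_{G^{[k]}}\le\xi$ coefficientwise and $\mathcal W(G^{[k]})/\sqrt k\to\mathcal E(\xi)$.*

*Proof sketch.* Take many independent copies of $G$ and average their kernel over rotations. By Proposition 1, averaging does not decrease $\mathcal W$. The result approaches a spin glass, and Proposition 2 controls the error. For (b), couple $U$ to the ground state. $\square$

### 4.2 Nonlinear VAE with a Given $\Sigma$

For $0<r<1$, define

$$
\Lambda(r)=\sup_{\xi}\frac{\mathcal E(\xi)^2}{r\,\xi(1/r)},\tag{5}
$$

where the supremum is over all mixtures.

**Theorem 1.** *For all dimensions and all $\zeta_l$, every matched encoder with $r_1\le r$ satisfies*

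$$
\mathcal V\le\Lambda(r)\,\mathcal V_{\rm lin}.
$$

*No smaller constant works in all dimensions, even for white data and $\Sigma=(1-r)I$. Moreover, $\Lambda(r)\le\max_{j\ge1}jr^{j-1}$, and*

$$
\Lambda(r)=\begin{cases}1,&0<r\le1/2,\\ 2r,&1/2\le r\le2/3.\end{cases}
$$

For $1/2\le r\le2/3$, the asymptotically best model is explicit. The encoder arranges the data in a $k\times k$ matrix and symmetrizes it. It then sends the top eigenvector, with a random sign and length that make the code Gaussian. The decoder is quadratic.

### 4.3 The Threshold for Linearity

The examples in Theorem 1 are high-dimensional. The transition at $r=1/2$, however, already occurs with one latent and two data coordinates.

**Theorem 2.** *Let $k<n$ and fix $\Sigma\preceq I$.*

*(a) If $r_1\le1/2$, every matched encoder has $\mathcal V\le\mathcal V_{\rm lin}$. If $r_1<1/2$, and $\zeta_i>0$ whenever $r_i>0$, then equality forces the encoder and its optimal decoder to be linear.*

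*(b) If $2r_i\zeta_{k+1}^2>\zeta_i^2$ for some $i\le k$, there are smooth matched encoders with $\mathcal V>\mathcal V_{\rm lin}$ arbitrarily close in $L^2$ to the linear one.*

*Hence linear models are optimal among matched models for all Gaussian data if and only if $\Sigma\succeq I/2$.*

Combining Theorem 2 with (3) and (4) gives the following statement, in which $\Sigma$ may be learned.

**Corollary 1.** *No matched model with $\Sigma\succeq I/2$ has lower loss than the solution of Wang and Ziyin. If $\beta\eta_{\rm dec}^2\ge\zeta_1^2/2$, their solution belongs to this class and is therefore its global minimum. If $\beta\eta_{\rm dec}^2<\zeta_1^2/2$ and $\zeta_{k+1}=\zeta_1$, their solution is not even a local minimum among matched models with the same $\Sigma$.*

### 4.4 Implications

**A second critical value of $\beta$.** The linear model collapses completely at $\beta\eta_{\rm dec}^2=\zeta_1^2$. For white data with a bottleneck, Corollary 1 locates another transition at exactly half this value. Below it, a latent can profitably carry part of a discarded mode through its square.

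**The role of matching.** For white data and $\Sigma=(1-r)I$, the rate–distortion bound is $\mathcal V\le n\big(1-(1-r)^{k/n}\big)$. As $n/k\to\infty$, this permits the gain

$$
\Lambda_{\rm RD}(r)=\frac1r\log\frac1{1-r}>1 .
$$

By the source–channel separation theorem, unmatched encoders approach this gain in high dimension without increasing the KL term. Matching therefore cannot be dropped. The gap between $\Lambda_{\rm RD}$ and $\Lambda$ measures its exact cost on white data in high dimension.

In fixed dimensions, our bound is stable under approximate matching.

**Proposition 4.** *Fix the data, $k$, and $\Sigma$ with $(1-r)I\preceq\Sigma\preceq I$. If the aggregate posteriors of encoders $\mu_m$ converge weakly to the prior, then $\limsup_m\mathcal V(\mu_m)\le\Lambda(r)\mathcal V_{\rm lin}$.*

## 5 Numerical Examples

The table evaluates the two gains from their formulas. No models were trained.

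| Encoder variance $1-r$ | SNR | Rate–distortion gain $\Lambda_{\rm RD}$ | Exact matched gain $\Lambda$ |
|---|---|---|---|
| 3/4 | 1/3 | 1.151 | 1 |
| 1/2 | 1 | 1.386 | 1 |
| 2/5 | 3/2 | 1.527 | 1.2 |
| 1/3 | 2 | 1.648 | 4/3 |

For example, take white data with $n=100$, $k=1$ and $\beta\eta_{\rm dec}^2=1/2$. The linear solution discards 99 modes that lie above the collapse threshold, and it has $\mathcal V=0.5$. At the same $\Sigma$, the rate–distortion bound allows $\mathcal V=0.691$. By Theorem 2, no matched encoder exceeds $0.5$.

## 6 Outlook

We have found the exact worst-case advantage of nonlinear over linear models under prior matching. The analysis assumes Gaussian data and an encoder variance that does not depend on the input. When $r_1>1/2$, Theorem 1 is sharp over all spectra and dimensions, but it does not give the optimum for each individual data set. Proposition 4 gives no rate. A quantitative version would show how strongly a mismatch penalty must be weighted before the linear theory applies.

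## A Proofs

### A.1 Proof of Proposition 1

**Step 1: a finite problem.** Since $\mathcal W$ is continuous in $L^2$, we may assume that $F$ and $G$ are constant on the cells $0,\dots,m$ of a common partition, with masses $\pi_0,\dots,\pi_m>0$. Since $\mathbb EX=0$, we may subtract constants so that both maps vanish on cell $0$.

Consider any such map, with values $g_1,\dots,g_m$ on the other cells. Let $K$ be their Gram matrix, so that $Y=(\langle X,g_i\rangle)_i\sim\mathcal N(0,K)$. Kantorovich duality gives

$$
\mathcal W=\inf_{h\in\mathbb R^m}\Big\{\mathbb E\max(0,Y_1+h_1,\dots,Y_m+h_m)-\sum_{i=1}^m\pi_ih_i\Big\}.
$$

The Gram matrix of $\sqrt{1-\theta}F\oplus\sqrt\theta G$ is $(1-\theta)K_F+\theta K_G$. We must therefore show that this expression is concave in $K$. Put

$$
\Psi(\tau)=\log\Big(1+\sum_{i=1}^me^{\tau_i}\Big),\qquad \Phi(K)=\inf_h\Big\{\mathbb E\Psi(Y+h)-\sum_{i=1}^m\pi_ih_i\Big\}.
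$$

The function $\Psi$ differs from the maximum by at most $\log(m+1)$, so $\mathcal W=\lim_{\lambda\to\infty}\Phi(\lambda^2K)/\lambda$. Also, $\Phi$ is continuous because $\Psi$ is Lipschitz. It suffices to prove that $\Phi$ is concave on positive definite matrices.

**Step 2: the second derivative.** Write $p=\nabla\Psi$ and $\Omega=\nabla^2\Psi=\mathrm{diag}(p)-pp^\top\succ0$. For a constant symmetric matrix $S$, let

$$
\mathcal D_S=\sum_{i,j}S_{ij}\partial_i\partial_j,\qquad a_S=(S_{ii})_i-2Sp .
$$

We have $\mathcal D_S\Psi=\sum_iS_{ii}p_i-p^\top Sp$. Differentiating, and using $\mathcal D_Sp=\nabla\mathcal D_S\Psi$, gives

$$
\nabla\mathcal D_S\Psi=\Omega a_S,\qquad \mathcal D_S^2\Psi=a_S^\top\Omega a_S-2\,\mathrm{Tr}(S\Omega S\Omega).\tag{6}
$$

Fix $K\succ0$ and a symmetric matrix $\Delta$. Let $f(s,h)$ be the objective defining $\Phi(K+2s\Delta)$. It is smooth, has positive definite Hessian in $h$, and is coercive in $h$ because every $\pi_i>0$. Its minimizer $h(s)$ is therefore smooth, and

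$$
\frac{d^2}{ds^2}\Phi(K+2s\Delta)=\min_{c\in\mathbb R^m}\big\{f_{ss}-2c^\top f_{sh}+c^\top f_{hh}c\big\}.
$$

Differentiating a Gaussian expectation in $s$ applies $\mathcal D_\Delta$ to the integrand. Let $\rho$ be the density of $\mathcal N(h(0),K)$. By (6), the second derivative at $s=0$ is nonpositive exactly when

$$
\min_c\int(a_\Delta-c)^\top\Omega\,(a_\Delta-c)\,\rho\ \le\ 2\int\mathrm{Tr}(\Delta\Omega\Delta\Omega)\,\rho .\tag{7}
$$

**Step 3: proof of (7).** Work in the Hilbert space of vector fields on $\mathbb R^m$ with inner product $(v,w)=\int v^\top\Omega w\,\rho$. The formal adjoint of $\partial_i$ is

$$
\partial_i^*=-\partial_i-C_i,\qquad C_i=\Omega^{-1}\partial_i\Omega+(\partial_i\log\rho)I .
$$

Let $\mathcal L=\sum_i\partial_i^*\partial_i$. Take a field $w\in C_c^\infty$, and write $w_i$ for the vector $\partial_iw$. Since $\partial_j\partial_i^*=\partial_i^*\partial_j-(\partial_jC_i)$,

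$$
(\mathcal Lw,\mathcal Lw)=\sum_{i,j}(\partial_iw_j,\partial_jw_i)-\sum_{i,j}\big(w_j,(\partial_jC_i)w_i\big).
$$

The first sum is nonnegative because $\partial_iw_j=\partial_jw_i$. For the second, we compute

$$
-\Omega\,\partial_jC_i=(\partial_j\Omega)\Omega^{-1}(\partial_i\Omega)-\partial_i\partial_j\Omega+(K^{-1})_{ij}\Omega .
$$

The last term contributes a nonnegative amount, since $K^{-1}\otimes\Omega\succeq0$.

At a given point, let $S$ be the symmetric part of the Jacobian of $w$. The derivative tensors of $\Psi$ are symmetric. With $S$ frozen at its value at that point, we thus have

$$
\sum_i(\partial_i\Omega)w_i=\nabla\mathcal D_S\Psi,\qquad \sum_{i,j}w_j^\top(\partial_i\partial_j\Omega)w_i=\mathcal D_S^2\Psi .
$$

Substituting (6), the two terms $a_S^\top\Omega a_S$ cancel, and

$$
(\mathcal Lw,\mathcal Lw)\ge2\int\mathrm{Tr}(S\Omega S\Omega)\,\rho .\tag{8}
$$

Next, $\partial_ia_\Delta=-2\Delta\Omega e_i$, and $\Omega\Delta\Omega$ is symmetric. Hence

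$$
(a_\Delta,\mathcal Lw)=\sum_i(\partial_ia_\Delta,w_i)=-2\int\mathrm{Tr}(S\Omega\Delta\Omega)\,\rho .
$$

Cauchy–Schwarz for the matrices $\Omega^{1/2}S\Omega^{1/2}$ and $\Omega^{1/2}\Delta\Omega^{1/2}$, together with (8), gives

$$
(a_\Delta,\mathcal Lw)^2\le(\mathcal Lw,\mathcal Lw)\cdot2\int\mathrm{Tr}(\Delta\Omega\Delta\Omega)\,\rho .
$$

So the projection of $a_\Delta$ onto the closure of $\mathcal L(C_c^\infty)$ has squared norm at most the right side of (7).

It remains to show that every field $v$ orthogonal to $\mathcal L(C_c^\infty)$ is constant. Such a field solves $\mathcal Lv=0$ in distributions. The operator $\mathcal L$ is the negative Laplacian plus first-order terms with smooth coefficients, so $v$ is smooth. For a scalar cutoff $\chi\in C_c^\infty$, expanding $(\mathcal Lv,\chi^2v)=0$ and applying Cauchy–Schwarz gives

$$
\sum_i(\chi\partial_iv,\chi\partial_iv)\le4\sup|\nabla\chi|^2\,(v,v).
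$$

Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. Then $v$ is constant, which proves (7). $\square$

### A.2 Proof of Proposition 2

By density and continuity, assume $G\in C_c^\infty$. Couple $U\sim\gamma_k$ arbitrarily with $(X',X)\sim\gamma_{k+n}$, and put $v=U-X'$. Then $\mathbb E\langle X',U\rangle=k-\frac12\mathbb E|v|^2$. Independence of $X$ and $X'$ gives $\mathbb E\langle X,G(X')\rangle=0$. For $\delta>0$, it follows that

$$
\mathbb E\big[\langle X',U\rangle+\delta\langle X,G(U)\rangle\big]=k+\mathbb E\Big[\delta\langle X,G(X'+v)-G(X')\rangle-\tfrac12|v|^2\Big].
$$

The last bracket is negative unless $|v|\le2\delta\,\mathrm{Lip}(G)|X|$. In that range, Taylor's theorem and maximization over $v$ bound it by

$$
\tfrac12\delta^2|\nabla G(X')^\top X|^2+C_G\,\delta^3|X|^3 .
$$

This bound is nonnegative, so it holds for every $v$. Its expectation does not depend on the coupling. Thus

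$$
\mathcal W(\mathrm{id}\oplus\delta G)\le k+\tfrac12\delta^2\|\nabla G\|^2+O(\delta^3).
$$

Apply Proposition 1 with $\mathcal W(\mathrm{id})=k$ and $\delta^2=\theta/(1-\theta)$:

$$
(1-\theta)k+\theta\,\mathcal W(G)\le\sqrt{1-\theta}\;\mathcal W(\mathrm{id}\oplus\delta G)\le k+\tfrac\theta2\big(\|\nabla G\|^2-k\big)+o(\theta).
$$

Letting $\theta\to0$ gives $2\mathcal W(G)\le k+\|\nabla G\|^2$. Replace $G$ by $\lambda G$ and optimize over $\lambda>0$. $\square$

### A.3 Proof of Proposition 3

**(a)** Let $N=mk\ge3$. Split $u\in\mathbb R^N$ into blocks $u^1,\dots,u^m\in\mathbb R^k$, and put

$$
F_0(u)=m^{-1/2}\big(G(u^1),\dots,G(u^m)\big).
$$

Product couplings give $\mathcal W(F_0)\ge\sqrt m\,\mathcal W(G)$.

Let $\Gamma$ be a $k\times N$ matrix of independent standard Gaussians. Write $\Gamma=RQ$ with $R=(\Gamma\Gamma^\top)^{1/2}$, so the rows of $Q$ form a uniformly random orthonormal frame. Define two maps with values in the space of square-integrable functions of $\Gamma$:

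$$
F_1(u)=G(Qu),\qquad F_2(u)=G(\Gamma u/|u|).
$$

Since $G$ is polynomial, both take values in a common finite-dimensional subspace.

The kernel of $F_1$ is the Haar average, over orthogonal matrices $O$, of the kernels of $F_0\circ O$. These kernels form a compact subset of a finite-dimensional space. By Carathéodory's theorem, their average is a finite convex combination of them. Rotations preserve $\mathcal W$, so Proposition 1 gives

$$
\mathcal W(F_1)\ge\mathcal W(F_0)\ge\sqrt m\,\mathcal W(G).
$$

By Mehler's formula, the kernel of $F_2$ is $\xi_G(\langle u/|u|,v/|v|\rangle)$. Therefore

$$
\mathcal W(F_2)\le\mathbb E\max H_N=\sqrt N\big(\mathcal E(\xi_G)+o(1)\big).
$$

The map $F_2$ is bounded and has gradient $O(1/|u|)$, so it lies in $W^{1,2}(\gamma_N)$. To compare it with $F_1$, take $u\sim\gamma_N$ independent of $\Gamma$. Put $a=Qu$, $B=R/|u|$ and $b=Ba=\Gamma u/|u|$. Both $a$ and $b$ have law $\gamma_k$, and

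$$
\nabla_ua=Q,\qquad \nabla_ub=B\big(Q-au^\top/|u|^2\big).
$$

As $N\to\infty$ with $k$ fixed, $B\to I_k$ and $1/|u|\to0$ in every $L^p$ with $p<\infty$. Since $|Q|=\sqrt k$, both $|a-b|$ and $|\nabla_ua-\nabla_ub|$ tend to zero in these spaces. The chain rule and Hölder's inequality give $\|\nabla(F_1-F_2)\|\to0$.

By Proposition 2, $\mathcal W(F_1-F_2)=o(\sqrt N)$. Combining the three estimates,

$$
\sqrt m\,\mathcal W(G)\le\sqrt{mk}\,\big(\mathcal E(\xi_G)+o(1)\big).
$$

Divide by $\sqrt m$ and let $m\to\infty$.

**(b)** On $\mathbb R^k$, let $F(u)=\bigoplus_j\sqrt{\xi_j}\,(u/|u|)^{\otimes j}$. On the sphere, $\langle X,F(\cdot)\rangle$ is the process $H_k$.

Draw an independent Haar matrix $O$, and select a maximizer $s$ of $H_k\circ O$ as a measurable function of that process. By rotation invariance, $H_k\circ O$ is independent of $O$. Hence $Os$ is a uniformly distributed maximizer of $H_k$. Multiplying it by an independent $\chi_k$ radius produces $U\sim\gamma_k$. Thus $\mathcal W(F)=\mathbb E\max H_k$.

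Let $\bar F(u)=\bigoplus_j\sqrt{\xi_j}\,(u/\sqrt k)^{\otimes j}$. Obtain $G^{[k]}$ from $\bar F$ by setting every tensor entry with a repeated index to zero. Its $j$-th block has pure Hermite degree $j$ and squared norm at most $\xi_j$.

The difference $\bar F-G^{[k]}$ has bounded degree and squared norm $O(1/k)$, so $\|\nabla(\bar F-G^{[k]})\|\to0$. With $\varrho=|u|/\sqrt k$, direct differentiation also gives

$$
\|\nabla(\bar F-F)\|^2=\sum_j\xi_j\,\mathbb E\Big[\frac{j^2\varrho^{2j-2}}k+\frac{j(k-1)(\varrho^j-1)^2}{|u|^2}\Big]\longrightarrow0 .
$$

By Proposition 2, $\mathcal W(G^{[k]})=\mathcal W(F)+o(\sqrt k)$. $\square$

### A.4 Proof of Theorem 1

**The values of $\Lambda$.** Propositions 2 and 3(b) give $\mathcal E(\xi)^2\le\sum_jj\xi_j$. Since $r\xi(1/r)=\sum_jr^{1-j}\xi_j$, we get $\Lambda(r)\le\max_jjr^{j-1}$. For $r\le2/3$, this maximum is $\max(1,2r)$. The choices $\xi=q$ and $\xi=q^2$ show that $\Lambda(r)\ge\max(1,2r)$ for every $r$.

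**The bound.** We allow any coupling of $x$ and $u$ in (2), with $\epsilon$ independent of both. Let $h_\alpha$ be the orthonormal Hermite basis of $L^2(\gamma_k)$, and let $|\alpha|=\sum_i\alpha_i$. Put

$$
c_{l\alpha}=\mathbb E[x_lh_\alpha(u)],\qquad \mathbf r^\alpha=\prod_ir_i^{\alpha_i}.
$$

Mehler's formula gives $\mathbb E[h_\alpha(z)|x,u]=\sqrt{\mathbf r^\alpha}\,h_\alpha(u)$. Because $z\sim\gamma_k$, Parseval's identity gives

$$
\mathcal V=\sum_l\zeta_l^2\sum_{\alpha\ne0}\mathbf r^\alpha c_{l\alpha}^2 .\tag{9}
$$

Let $i(\alpha)$ be the largest index with $\alpha_i>0$, and define

$$
T_{li}=\sum_{\alpha:\,i(\alpha)=i}r^{|\alpha|-1}c_{l\alpha}^2 .
$$

Since $\mathbf r^\alpha\le r_{i(\alpha)}r^{|\alpha|-1}$, we have $\mathcal V\le\sum_{l,i}\zeta_l^2r_iT_{li}$. We claim that for all $a\le n$ and $b\le k$,

$$
\sum_{l\le a,\ i\le b}T_{li}\le\Lambda(r)\min(a,b).\tag{10}
$$

Bessel's inequality gives $\sum_\alpha c_{l\alpha}^2\le1$, so the left side is at most $a\le\Lambda(r)a$.

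For the other bound, fix $J$ and restrict all sums to those $\alpha$ with $i(\alpha)\le b$ and $1\le|\alpha|\le J$. Define $G:\mathbb R^b\to\mathbb R^n$ and a number $t$ by

$$
G(u)=\Big(\sum_\alpha r^{|\alpha|-1}c_{l\alpha}h_\alpha(u)\Big)_{l\le n},\qquad t=\sum_{l,\alpha}r^{|\alpha|-1}c_{l\alpha}^2 .
$$

Then $\mathbb E\langle x,G(u_1,\dots,u_b)\rangle=t$ and $r\xi_G(1/r)=t$. If $t>0$, Proposition 3(a) and (5) give

$$
t^2\le b\,\mathcal E(\xi_G)^2\le b\,\Lambda(r)\,t .
$$

Hence $t\le b\Lambda(r)$. Letting $J\to\infty$ proves (10).

Set $\zeta_{n+1}=r_{k+1}=0$. Summation by parts in both indices gives

$$
\mathcal V\le\sum_{a,b}(\zeta_a^2-\zeta_{a+1}^2)(r_b-r_{b+1})\sum_{l\le a,\ i\le b}T_{li}\ \le\ \Lambda(r)\sum_i\zeta_i^2r_i .\tag{11}
$$

The last step uses (10) and $\min(a,b)=\sum_i\mathbf 1_{i\le a}\mathbf 1_{i\le b}$.

**Sharpness.** Fix a mixture $\xi$. By Proposition 3(b), there are couplings with

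$$
\mathbb E\langle X,G^{[k]}(u)\rangle\ge\sqrt k\,\big(\mathcal E(\xi)-o(1)\big).
$$

Form $x$ by appending one independent Gaussian coordinate to $X$. Using this coordinate as a source of randomness, we can realize $u$ as a measurable function of $x$. Take $y=x$ and $r_i=r$ for all $i$. Cauchy–Schwarz in the Hermite basis and (9) give

$$
k\big(\mathcal E(\xi)-o(1)\big)^2\le\frac{\mathcal V}r\cdot r\,\xi(1/r).
$$

Since $\mathcal V_{\rm lin}=kr$, letting $k\to\infty$ and taking the supremum over $\xi$ proves sharpness. $\square$

### A.5 Proof of Theorem 2

**(a)** The inequality is Theorem 1 with $r=1/2$. For the equality case, let $a$ and $b$ be the numbers of positive $\zeta_l$ and positive $r_i$, so $b\le a$. The case $b=0$ is trivial.

Suppose $r_1<1/2$. Then the bound $\mathbf r^\alpha\le r_{i(\alpha)}2^{1-|\alpha|}$ is strict when $|\alpha|\ge2$ and $i(\alpha)\le b$. Equality therefore forces $c_{l\alpha}=0$ for these $\alpha$ and all $l\le a$.

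The pair $(a,b)$ has positive weight in (11), so equality also forces

$$
\sum_{i\le b}\sum_{l\le a}\big(\mathbb E[x_lu_i]\big)^2=b .
$$

By Bessel's inequality, each inner sum is at most one, with equality only if $u_i$ is linear in $x$. The remaining coordinates of $\mu$ vanish, so $\mu$ is linear. Then $(y,z)$ is jointly Gaussian, and $\mathbb E[y|z]$ is linear too.

**(b)** Let $\varphi_\delta$ be the time-$\delta$ flow of the planar system

$$
\dot a=ab,\qquad \dot b=1-a^2 .
$$

Up to a sign, this is the Nosé–Hoover thermostat for a free particle (Hoover, 1985). The divergence of the field and its inner product with $(a,b)$ both equal $b$. Hence the radius changes at speed at most one, the flow exists for all time, and it preserves $\gamma_2$. Time derivatives along the flow are polynomials in the position, so the Taylor remainders below are bounded in every $L^p$ with $p<\infty$.

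Set $(u_i,v)=\varphi_\delta(x_i,x_{k+1})$, and $u_j=x_j$ for $j\ne i$. This encoder is smooth and matched, and it tends to the linear encoder as $\delta\to0$. Running the flow backward from $(u_i,v)\sim\gamma_2$ gives

$$
x_i=u_i-\delta u_iv+\tfrac12\delta^2\big(u_iv^2+u_i-u_i^3\big)+O(\delta^3),\qquad x_{k+1}=v+\delta(u_i^2-1)+O(\delta^2).
$$

It follows that

$$
c_{i,e_i}=1-\tfrac12\delta^2+O(\delta^3),\qquad c_{k+1,2e_i}=\sqrt2\,\delta+O(\delta^2),
$$

while $c_{j,e_j}=1$ for $j\ne i$. Keeping only these terms in (9),

$$
\mathcal V\ge\mathcal V_{\rm lin}+\delta^2r_i\big(2r_i\zeta_{k+1}^2-\zeta_i^2\big)+O(\delta^3).
$$

This exceeds $\mathcal V_{\rm lin}$ for small $\delta\ne0$. The decoder that uses only these Hermite terms is quadratic and tends to the linear decoder. For white data, the hypothesis of (b) holds whenever $r_1>1/2$, which proves the last assertion of the theorem. $\square$

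### A.6 Proof of Proposition 4

Characteristic functions show that $\mu_m(x)$ converges in law to $\mathcal N(0,I-\Sigma)$. Pass to a subsequence that attains the upper limit and along which $(x,\mu_m(x))$ converges in law to a coupling $(x,\mu_\infty)$. Let $\psi$ be the density of $\mathcal N(0,\Sigma)$. Then

$$
\mathcal V(\mu_m)=\int\frac{\big|\mathbb E[y\,\psi(z-\mu_m)]\big|^2}{\mathbb E\,\psi(z-\mu_m)}\,dz .
$$

The law of $y$ is fixed, so uniform integrability gives pointwise convergence of the integrands. By Cauchy–Schwarz, they are dominated by $\mathbb E[|y|^2\psi(z-\mu_m)]$. These dominating functions also converge pointwise, and each of them, like their limit, has integral $\mathbb E|y|^2$.

The generalized dominated convergence theorem gives $\mathcal V(\mu_m)\to\mathcal V(\mu_\infty)$. The bound in Appendix A.4 holds for arbitrary couplings, so it applies to the limit. $\square$
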